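# Beyond Accelerated Jacobi: A Nearly Optimal $t^{-5/2}$ Rate for Large Positive Semidefinite Systems with One Broadcast Word per Row

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated Jacobi-type method of Liang, Pang, Toh and Yang solves a consistent symmetric positive semidefinite system $Qx=b$ with objective gap $O(t^{-2})\|x^0-x^*\|_S^2$ after $t$ iterations. Here $S=J-Q$, and $J$ is built from the absolute row sums of $Q$ or from the norms of its $m\times m$ blocks. When the rows are distributed, an iteration broadcasts one number per row. We determine, up to one logarithmic factor, how far this guarantee can be improved at the same communication cost. Suppose that the scaling of the data is polynomially bounded in the dimension $n$, that words have $w\ge C\log n$ bits, that there are at least $Ct$ processors, and that $n\ge Ct(m+wt)$, where $C$ is an absolute constant. Then the best rate of a randomized method with $t\ge2$ broadcast rounds is $t^{-2}\min\{1,\sqrt{m/(wt)}\}$, up to a factor $O(\log n)$. For the row-sum rule, the optimal exponent is therefore $5/2$. The upper bound is attained by Nesterov's method with a randomly sampled proximal term. The lower bound allows arbitrary messages and unlimited local computation.

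## 1. Introduction

This paper concerns the parallel solution of a linear system

$$Qx=b, \tag{1.1}$$

in which $Q$ is an $n\times n$ symmetric positive semidefinite (SPSD) matrix and $b$ lies in its range. The solutions $x^*$ of (1.1) are the minimizers of

$$f(x):=\tfrac12\langle x,Qx\rangle-\langle b,x\rangle, \tag{1.2}$$

and we write $f^*$ for the minimum value.

Liang, Pang, Toh and Yang [12] combined Nesterov's acceleration with the Jacobi-type step $y\mapsto y+J^{-1}(b-Qy)$. They proved that

$$f(x^t)-f^*\le \frac{2\|x^0-x^*\|_S^2}{(t+1)^2},\qquad S:=J-Q, \tag{1.3}$$

whenever $S$ is SPSD, and gave two rules that ensure this. The first places the absolute row sums of $Q$ on the diagonal of $J$, as in the $\ell_1$-Jacobi smoother [4]. The second is a block version that uses spectral norms. Each processor builds its part of $J$ from its own rows, and each iteration needs only the broadcast of one number per row. Since [12] leaves room for other choices of $J$, it is natural to ask:

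<p align="center"><i>How far can (1.3) be improved without communicating more?</i></p>

The known lower bounds suggest that little can be gained. The accelerated rate is optimal for methods that see $Q$ only through matrix-vector products [13, 17]; see [6, 16] for recent results in that model. It is also optimal for distributed methods that satisfy a linear span assumption [3]. However, a processor can read its rows and send any information about them. For such unrestricted methods, [3] treats a single round, while the bit lower bounds in [2, 8] grow only logarithmically with the inverse accuracy. The distinction matters: Forster and de Vos [7] solve Laplacian and diagonally dominant systems in polylogarithmically many broadcast rounds by making a spectral sparsifier public. Their result does not cover general SPSD matrices.

We answer the question up to one logarithmic factor. Let $J$ be formed from blocks of order $m$, so that $m=1$ is the row-sum rule. Allow $t\ge2$ rounds, with $w\ge C\log n$ bits per row in each. Assume that the scaling of the data is polynomially bounded, that there are at least $Ct$ processors, and that $n\ge Ct(m+wt)$. We show that the best factor $\mathcal E(t)$ that a randomized method can put in front of $\|x^0-x^*\|_S^2$ satisfies

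$$\frac{c}{t^2}\min\Big\{1,\sqrt{\frac{m}{wt}}\Big\}\;\le\;\mathcal E(t)\;\le\;\frac{C}{t^2}\min\Big\{1,\log n\,\sqrt{\frac{m}{wt}}\Big\}. \tag{1.4}$$

Thus, for the row-sum rule and words of logarithmic length, the exponent $2$ in (1.3) can be raised to $5/2$ and no further. For blocks of order $m\ge wt$, the bound (1.3) is optimal up to a constant. For positive definite systems with $J\preceq\kappa Q$, the row-sum rule, one row per processor and $n\ge w\kappa$, we also show that the optimal number of rounds is $\kappa^{2/5}$ up to logarithmic factors, in place of the usual $\kappa^{1/2}$.

The exponent comes from a balance. In $t$ rounds each row can publish about $t$ sampled entries, and these shrink the proximal term by a factor of about $\sqrt t$. Conversely, a random orthogonal matrix of order somewhat larger than $wt$ cannot be published in time, and its absolute row sums are only of order $\sqrt{wt}$.

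The upper bound combines known tools. Entrywise sampling goes back to [1], and its use for preconditioning is studied in [11, 5]. We also borrow the publication of a sparsifier from [7], the shifted approximate Hessian from [20], and the treatment of inexact steps from [15]. The lower bound uses a continuous form of pointer chasing [14]. Forcing the players to disclose what the transcript has begun to reveal is an idea from [10, 9]. The step that we believe to be new is a trace potential that bounds the speed of information along the chain, even when a constant fraction of every link has been published. This is the regime needed to match the upper bound.

Section 2 fixes the model. Section 3 presents and analyzes the faster method, and Section 4 proves the lower bound. Section 5 treats positive definite systems, and Section 6 concludes.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_G^2:=\langle x,Gx\rangle$. We write $X\preceq Y$ if $Y-X$ is SPSD, and $X_+$ for the positive part of a symmetric matrix $X$. The orthogonal projector onto a subspace $F$ is $P_F$. The letters $c$ and $C$ denote positive absolute constants, which we have not optimized.

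## 2. The parallel model

Let $n=sm\ge2$ and partition $Q$ into blocks $Q^{i,j}$ of order $m$. Write $Q=D+A$, where $D$ is the block-diagonal part. Following [12, Section 3], set

$$\delta_i:=\sum_{j\ne i}\|Q^{i,j}\|,\qquad \Delta:=\operatorname{diag}(\delta_1I_m,\dots,\delta_sI_m),\qquad J:=D+\Delta,\qquad S:=J-Q.$$

The inequality $2\langle u,Q^{i,j}v\rangle\le\|Q^{i,j}\|(\|u\|^2+\|v\|^2)$ gives $A\preceq\Delta$. Hence

$$0\preceq S\preceq J,\qquad Q\preceq J,\qquad \Delta\preceq J. \tag{2.1}$$

There are $p$ processors, where $p$ divides $s$. Each stores $s/p$ consecutive block rows of $(Q,b)$. A *$t$-round method with word length $w$* works as follows.

- In each of $t\ge1$ rounds, all processors simultaneously broadcast $w$ bits for every row that they store.
- A message may be any Borel function of the sender's rows, the messages of earlier rounds, and a shared random seed.
- After the last round, each processor computes its own part of the output $\hat x$ from the same information.

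Up to rounding, the unrestarted method of [12] has this form.

We measure the initial error from the origin. Since words are finite, the data must have a finite range. For $M\ge n$, let $\mathcal C_M$ be the set of triples $(Q,b,x^*)$ such that $Q$ is SPSD, $Qx^*=b$, and

$$M^{-1}I\preceq J\preceq MI,\qquad \|x^*\|\le M,\qquad \|x^*\|_S\ge M^{-1}.$$

The matrix $Q$ may be singular. Polynomially bounded scaling means $M=n^{O(1)}$, and the constants in (1.4) may depend on this exponent.

Finally, $\mathcal E(t)$ is the infimum of all $\varepsilon$ for which some $t$-round method satisfies

$$\mathbb P\big(f(\hat x)-f^*\le\varepsilon\|x^*\|_S^2\big)\ge\tfrac12\qquad\text{for every }(Q,b,x^*)\in\mathcal C_M.$$

## 3. A sampled proximal term

Our method spends half of its rounds publishing a sparse approximation of $Q$. It uses the other half to run Nesterov's method with the smaller proximal term that this approximation permits.

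### 3.1. Construction

Write $c_{ij}:=\|Q^{i,j}\|$ for $i\ne j$. If $c_{ij}>0$, let $U^{i,j}$ be the symmetric $n\times n$ matrix whose only nonzero blocks are $Q^{i,j}/c_{ij}$ and $Q^{j,i}/c_{ij}$, in their original positions. Also let $h_{ij}:=\delta_i\delta_j/(\delta_i+\delta_j)$.

Every block row $i$ with $\delta_i>0$ draws $d$ indices independently, choosing $j\ne i$ with probability $c_{ij}/\delta_i$. Define

$$\widetilde A:=\frac1d\sum_{\text{draws }(i,j)}h_{ij}U^{i,j},\qquad \epsilon:=\sqrt{\frac{6\ln(2n)}{d}}.$$

The weights $h_{ij}$ make the error small relative to $\Delta$, however unequal the $\delta_i$ are.

**Lemma 3.1.** *If $d\ge6\ln(2n)$, then $-\epsilon\Delta\preceq\widetilde A-A\preceq\epsilon\Delta$ with probability at least $1-1/(2n)$.*

*Proof.* Block rows with $\delta_i=0$ vanish in both $A$ and $\widetilde A$, so we may delete them. The expected number of draws equal to $(i,j)$ or $(j,i)$ is
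$$dc_{ij}(\delta_i^{-1}+\delta_j^{-1})=dc_{ij}/h_{ij}.$$
Hence $\mathbb E\widetilde A=A$.

A draw $(i,j)$ contributes the matrix $Y=h_{ij}U^{i,j}/(d\sqrt{\delta_i\delta_j})$ to $\Delta^{-1/2}\widetilde A\Delta^{-1/2}$. We have $\|Y\|\le1/(2d)$, so $\|Y-\mathbb EY\|\le1/d$. Moreover, $(U^{i,j})^2$ is bounded above by the projector onto blocks $i$ and $j$. Thus $\sum\mathbb E(Y-\mathbb EY)^2\preceq\sum\mathbb EY^2$ is bounded above by the block-diagonal matrix with $i$-th block

$$\sum_{j:\,c_{ij}>0}\frac{dc_{ij}}{h_{ij}}\cdot\frac{h_{ij}^2}{d^2\delta_i\delta_j}\,I_m=\frac1d\sum_{j\ne i}\frac{c_{ij}}{\delta_i+\delta_j}\,I_m\preceq\frac1dI_m .$$

The matrix Bernstein inequality [18, Theorem 1.6] states that independent centered symmetric matrices $X_i$ of order at most $n$, with $\|X_i\|\le R$ and $\|\sum\mathbb EX_i^2\|\le\sigma^2$, satisfy
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge\epsilon\Big)\le2n\exp\Big(-\frac{\epsilon^2}{2\sigma^2+2R\epsilon/3}\Big).$$
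With $R=\sigma^2=1/d$ and $\epsilon\le1$, this is at most $2n\,e^{-3d\epsilon^2/8}\le1/(2n)$. ∎

The resulting method is Algorithm 1. We describe it in exact arithmetic and account for rounding in Theorem 3.3.

> **Algorithm 1.** Nesterov's method with a sampled proximal term.
>
> **Input:** integers $d\ge6\ln(2n)$ and $T\ge1$.
>
> 1. Each block row $i$ makes its $d$ draws. It broadcasts $\delta_i$, $Q^{i,i}$, its part of $x^0:=J^{-1}b$, and the pair $(j,\,Q^{i,j}/c_{ij})$ for each draw.
> 2. Every processor forms $H:=D+\widetilde A+3\epsilon J$ and sets $y^1=x^0$, $\alpha_1=1$. If $H$ is not positive definite, the output is $x^0$.
> 3. For $r=1,\dots,T$, each processor broadcasts its rows of $b-Qy^r$. Then every processor computes
> $$x^r=y^r+H^{-1}(b-Qy^r),$$
> $$\alpha_{r+1}=\frac{1+\sqrt{1+4\alpha_r^2}}2,\qquad y^{r+1}=x^r+\frac{\alpha_r-1}{\alpha_{r+1}}(x^r-x^{r-1}). \tag{3.1}$$
>
> **Output:** $x^T$.

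The starting point $x^0$ is one Jacobi-type step from the origin. This step converts the seminorm induced by $S$ into the larger norm induced by $J$. Indeed, $x^0-x^*=-J^{-1}Sx^*$, and (2.1) gives $SJ^{-1}S\preceq S$. Therefore

$$\|J^{-1}b-x^*\|_J\le\|x^*\|_S. \tag{3.2}$$

### 3.2. Convergence properties

We first need a version of (1.3) that tolerates errors. The argument follows [12, 15].

**Lemma 3.2.** *Suppose that $G:=H-Q$ is positive definite. Let $y^1=x^0$ be arbitrary, let $\alpha_1=1$, and let $x^r=y^r+H^{-1}(b-Qy^r+e^r)$, with the updates (3.1). Put*
$$\beta_T:=\|x^0-x^*\|_G+2\sum_{r=1}^Tr\|e^r\|_{G^{-1}}.$$
*Then*
$$f(x^T)-f^*\le\frac{2\beta_T^2}{(T+1)^2},\qquad\|y^{T+1}-x^*\|_G\le\beta_T.$$

*Proof.* Set $\alpha_0=0$, $z^0=x^0-x^*$ and $z^r=\alpha_rx^r-(\alpha_r-1)x^{r-1}-x^*$. For $r\ge1$, (3.1) gives
$$\alpha_{r-1}^2=\alpha_r(\alpha_r-1),\qquad \tfrac{r+1}2\le\alpha_r\le r,\qquad \alpha_r(x^r-y^r)=z^r-z^{r-1}.$$
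Since $\nabla f(x^r)=e^r-G(x^r-y^r)$, convexity yields
$$f(x)-f(x^r)\ge\langle e^r-G(x^r-y^r),\,x-x^r\rangle\qquad\text{for all }x.$$
Add the cases $x=x^{r-1}$ and $x=x^*$ with weights $\alpha_r(\alpha_r-1)$ and $\alpha_r$. We obtain

$$\begin{aligned}\alpha_{r-1}^2(f(x^{r-1})-f^*)-\alpha_r^2(f(x^r)-f^*)&\ge\langle G(z^r-z^{r-1}),z^r\rangle-\alpha_r\langle e^r,z^r\rangle\\&\ge\tfrac12\|z^r\|_G^2-\tfrac12\|z^{r-1}\|_G^2-r\|e^r\|_{G^{-1}}\|z^r\|_G.\end{aligned}$$

Let $E_r^2:=2\alpha_r^2(f(x^r)-f^*)+\|z^r\|_G^2$. Then $E_r^2\le E_{r-1}^2+2r\|e^r\|_{G^{-1}}E_r$, and so $E_r\le E_{r-1}+2r\|e^r\|_{G^{-1}}$. Hence $E_r\le\beta_r$ for all $r$, which proves the first claim.

For the second, note that $x^r-x^*$ is a convex combination of $x^{r-1}-x^*$ and $z^r$. Likewise, $y^{r+1}-x^*$ is a convex combination of $x^r-x^*$ and $z^r$. Thus $y^{T+1}-x^*$ lies in the convex hull of $z^0,\dots,z^T$. ∎

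We can now prove the upper bound. It holds for any number of processors.

**Theorem 3.3.** *Suppose that $t\ge2$, $w\ge C\log M$ and $wt\le M$. There is a $t$-round method that, on every instance in $\mathcal C_M$ and with probability at least $1-1/(2n)$, returns $\hat x$ with*

$$f(\hat x)-f^*\le\frac{C}{t^2}\min\Big\{1,\ \log M\sqrt{\frac m{wt}}\Big\}\,\|x^*\|_S^2 .$$

*Proof.* Let $a$ be a sufficiently large absolute constant. Every transmitted real number is clipped to $[-M^a,M^a]$ and rounded to a multiple of $\eta:=M^{-a}$. A number or an index then takes $\lambda=O(\log M)$ bits. Since $w\ge\lambda$, one word holds $g:=\lfloor w/\lambda\rfloor\ge w/(2\lambda)$ of them. Below, the exponents in $M^{O(1)}$ do not depend on $a$. Set

$$d:=\Big\lfloor\frac{g\lfloor t/2\rfloor}{3m}\Big\rfloor .$$

*Case 1: $d\ge6\ln(2n)$.* In Step 1 of Algorithm 1, a block row sends at most
$$1+m^2+m+d(m^2+1)\le3dm^2$$
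numbers. This fits into $\lfloor t/2\rfloor$ rounds, and we take $T=\lceil t/2\rceil$. Since $wt/(36\lambda m)\le d\le M$,

$$M^{-1/2}\le\epsilon\le\min\Big\{1,\ C\log M\sqrt{m/(wt)}\Big\}. \tag{3.3}$$

All processors build $H$ from the same rounded data. The function $(u,v)\mapsto uv/(u+v)$, with value $0$ at the origin, is $1$-Lipschitz in each nonnegative argument. Also $\delta_i\le M$, and at most $2d$ draws contribute to any block of $\widetilde A$. Rounding therefore changes each entry of $H$ by $O(M\eta)$, and changes $H$ in norm by $O(M^2\eta)\le\epsilon/M$. On the event of Lemma 3.1, the rounded matrix thus satisfies

$$\epsilon J\preceq G=H-Q\preceq5\epsilon J. \tag{3.4}$$

In particular, $M^{-3/2}I\preceq G\preceq5MI$.

The numbers sent in Step 1 are at most $M^3$ in absolute value, so they are not clipped. As long as no clipping has occurred, the errors in the residuals satisfy $\|e^r\|\le M^{O(1)}\eta$. Lemma 3.2 then bounds the next extrapolated point, and hence the next message, by $M^{O(1)}$. By induction, clipping never occurs.

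By (3.2) and (3.4),

$$\beta_T\le\sqrt{5\epsilon}\,\|x^*\|_S+M^{O(1)}\eta\le3\sqrt\epsilon\,\|x^*\|_S,$$

where we used $\sqrt\epsilon\|x^*\|_S\ge M^{-5/4}$. Lemma 3.2 gives $f(x^T)-f^*\le72\,\epsilon\, t^{-2}\|x^*\|_S^2$. The claim follows from (3.3).

*Case 2: $d<6\ln(2n)$.* Here $wt/m=O(\log^2M)$, so it suffices to attain the factor $C/t^2$. Take $H=2J$, for which (3.4) holds with $\epsilon=1$. The first round publishes $x^0=J^{-1}b$. In each of the remaining $T=t-1$ rounds, every processor computes its own rows of $x^r$ and broadcasts them after rounding. The error $e^r$ is $H$ times the rounding error, so again $\|e^r\|\le M^{O(1)}\eta$. The estimates of Case 1 now apply with $\epsilon=1$. ∎

**Remark 3.4.** The gain is paid for with local work, since every processor solves a system with $H$ in each iteration. Let $m=1$ and $w=\Theta(\log M)$. Then $H$ has $O(nt)$ nonzero entries and $\epsilon J\preceq H\preceq6J$. Chebyshev iteration preconditioned by $J$ reaches the required accuracy in $O(nt^{5/4}\log M)$ operations, with no communication. For dense $Q$, this is dominated by the local product with $Q$ once $n/p\ge t^{5/4}\log M$.

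## 4. A matching lower bound

We first study a communication problem about products of random orthogonal matrices. We then encode it as a linear system.

### 4.1. A chain of orthogonal matrices

Let $L\ge2$ and $q\ge1$, and let $k$ be a multiple of $8$. There are $L$ players. Player $j$ holds $k\times k$ orthogonal matrices $W_{j,1},\dots,W_{j,q}$, and all $Lq$ matrices are independent and Haar distributed. Unit vectors $v_{0,1},\dots,v_{0,q}$ are public, and

$$v_{j,\ell}:=W_{j,\ell}\,v_{j-1,\ell}.$$

The players broadcast messages of prescribed lengths in $t$ simultaneous rounds, using $B$ bits in total. Player $j$ then outputs guesses $\hat u_{j,\ell}$ of the vectors $v_{j-1,\ell}$. In this subsection and the next we fix the random seed, so that the protocol is deterministic.

A message can reveal partial information about a matrix in many directions at once. To control this, we make the players publish additional exact information. This is only a device for the analysis, and it changes neither the original messages nor the outputs.

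For each matrix $W=W_{j,\ell}$ we maintain a public subspace $K$, initially $\{0\}$, on which $W$ is known. In every round, after sending its bits, player $j$ repeats the following step for as long as it applies.

> Let $\pi$ be the conditional law of the player's matrices, given everything published in earlier rounds and everything this player has published in the current round. Suppose that for one of its matrices $W$ there are a unit vector $x\perp K$ and a subspace $F$ of dimension $k/8$ such that
> $$\mathbb E_\pi\|P_FWx\|^2>\tfrac12. \tag{4.1}$$
> Then the player publishes $Wx$, and $x$ is added to $K$.

We call this step a *disclosure*. After the $(k/2)$-th disclosure for a matrix, the player publishes the whole matrix and sets $K=\mathbb R^k$. The procedure therefore terminates. The matrix, $x$ and $F$ are selected by a fixed Borel function of the published data. Such a selection exists because (4.1) is an open condition, so it suffices to search a countable dense list.

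Let $\mathcal F_r$ be the $\sigma$-field generated by everything published in the first $r$ rounds, and write $\mathbb E_r:=\mathbb E[\,\cdot\mid\mathcal F_r]$. Let $K_{j,\ell,r}$ be the subspace attached to $W_{j,\ell}$ after round $r$. The construction has three properties.

**(P1)** Everything player $j$ publishes in round $r$, and hence $K_{j,\ell,r}$, is determined by its own matrices and $\mathcal F_{r-1}$.

**(P2)** The inputs of the players are conditionally independent given $\mathcal F_r$. Moreover, the law $\pi$ in (4.1) is unchanged if we also condition on what other players publish in the current round. Both statements follow from (P1) by induction on $r$.

**(P3)** For $r\ge1$, almost surely $\mathbb E_r\|P_FW_{j,\ell}x\|^2\le\frac12\|x\|^2$ for all $x\perp K_{j,\ell,r}$ and all $F$ with $\dim F\le k/8$.

Our first lemma shows that each disclosure costs the players a number of bits of order $k$.

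**Lemma 4.1.** *It holds that $\sum_{j,\ell}\mathbb E\dim K_{j,\ell,t}\le73B/k$.*

*Proof.* List the publications round by round, and within a round player by player. Let $N$ be the number of disclosures, so that $\sum_{j,\ell}\dim K_{j,\ell,t}\le2N$. Let $X_i$ be the value of $\|P_FWx\|^2$ at the $i$-th disclosure, and set

$$Z:=\exp\sum_{i=1}^N\Big(\frac k8X_i-\frac{k\ln2}{16}\Big).$$

By (4.1) and (P2), whenever the $i$-th disclosure takes place, the conditional mean of $X_i$ given the preceding publications exceeds $1/2$. Therefore

$$\mathbb E\ln Z\ge\frac{(1-\ln2)k}{16}\,\mathbb EN. \tag{4.2}$$

For a fixed string $\tau\in\{0,1\}^B$, run the same selection rules with the players' bits replaced by $\tau$. Let $Z_\tau$ be the resulting value of $Z$. This process learns about the matrices only through adaptive matrix-vector products, and through complete publications of matrices that are never queried again. By Haar invariance, each new answer $Wx$ is conditionally uniform on the unit sphere of $(WK)^\perp$, a space of dimension $k'\ge k/2$.

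Replacing $F$ by its projection onto this space can only increase $X_i$. The squared length of the projection of a uniform unit vector in $\mathbb R^{k'}$ onto $k''$ coordinates has $\nu$-th moment $\prod_{h=0}^{\nu-1}\frac{k''+2h}{k'+2h}$. Hence the conditional moments of $X_i$ are at most those of $\chi^2_{k/8}/k'$, and

$$\mathbb E\big[e^{kX_i/8}\mid\text{past}\big]\le\Big(1-\frac{k}{4k'}\Big)^{-k/16}\le2^{k/16}.$$

The number of disclosures is bounded, so it follows that $\mathbb EZ_\tau\le1$.

The actual $Z$ equals $Z_\tau$ when $\tau$ is the actual bit string. Thus $\mathbb EZ\le\sum_\tau\mathbb EZ_\tau\le2^B$, and Jensen's inequality gives $\mathbb E\ln Z\le B\ln2$. Together with (4.2),
$$2\,\mathbb EN\le\frac{32\ln2}{1-\ln2}\cdot\frac Bk\le\frac{73B}k. \qquad ∎$$

### 4.2. The speed of information along the chain

Fix a chain $\ell$ and omit it from the notation. Define

$$\rho_{j,r}:=\mathbb E_r[v_jv_j^T],\qquad P_{j,r}:=P_{K_{j,r}},\qquad\Phi_\theta(\rho):=\operatorname{tr}(\rho-\theta I)_+,\qquad\mu:=8/k.$$

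Each $\rho_{j,r}$ is SPSD with unit trace. The quantity $\Phi_\mu(\rho_{j,r})\in[0,1]$ measures how much of $v_j$ is publicly known. It vanishes if $v_j$ is conditionally uniform, and it equals $1-\mu$ if $v_j$ is determined. We also define

$$\xi_{j,r}:=\Phi_{2\mu}(\rho_{j-1,r})-\Phi_{2\mu}(P_{j,r}\,\rho_{j-1,r}\,P_{j,r}).$$

This measures the knowledge of $v_{j-1}$ that lies outside the subspace on which $W_j$ is public. The next lemma shows that a fixed fraction of it is lost in crossing link $j$.

**Lemma 4.2.** *For $1\le j\le L$ and $1\le r\le t$, almost surely*
$$\xi_{j,r}\le4\big(\Phi_\mu(\rho_{j-1,r})-\Phi_\mu(\rho_{j,r})\big).$$

*Proof.* Write $W=W_j$, $K=K_{j,r}$, $P=P_K$, $\rho=\rho_{j-1,r}$, $\rho'=\rho_{j,r}$ and $\sigma=(\rho-\mu I)_+$. Since $\rho\preceq\mu I+\sigma$, (P2) gives

$$\rho'=\mathbb E_r[W\rho W^T]\preceq\mu I+\mathbb E_r[W\sigma W^T].$$

Let $F$ be spanned by the eigenvectors of $\rho'$ with eigenvalues above $\mu$. As $\operatorname{tr}\rho'=1$, we have $\dim F\le k/8$. Let $F'$ be the projection of $F$ onto $(WK)^\perp$. It is $\mathcal F_r$-measurable, because $WK$ is public, and $F\subseteq WK\oplus F'$. For every vector $z$, (P3) therefore yields

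$$\mathbb E_r\|P_FWz\|^2\le\|Pz\|^2+\mathbb E_r\|P_{F'}W(I-P)z\|^2\le\|z\|^2-\tfrac12\|(I-P)z\|^2.$$

Applying this to the spectral decomposition of $\sigma$, we get

$$\Phi_\mu(\rho')=\operatorname{tr}P_F(\rho'-\mu I)\le\mathbb E_r\operatorname{tr}(P_FW\sigma W^T)\le\Phi_\mu(\rho)-\tfrac12\operatorname{tr}\big((I-P)\sigma\big). \tag{4.3}$$

Next, let $\bar\rho$ be the part of the spectral decomposition of $\rho$ with eigenvalues above $2\mu$. Then $\bar\rho\preceq\rho$ and $\bar\rho\preceq2\sigma$. The function $\Phi_{2\mu}$ is monotone for $\preceq$, and $P\bar\rho P$ has rank at most $\operatorname{rank}\bar\rho$. Hence

$$\Phi_{2\mu}(P\rho P)\ge\Phi_{2\mu}(P\bar\rho P)\ge\operatorname{tr}(P\bar\rho)-2\mu\operatorname{rank}\bar\rho=\Phi_{2\mu}(\rho)-\operatorname{tr}\big((I-P)\bar\rho\big).$$

So $\xi_{j,r}\le2\operatorname{tr}((I-P)\sigma)$, and (4.3) completes the proof. ∎

The second lemma uses the fact that messages are simultaneous. Player $j$ fixes $K_{j,r}$ before hearing what round $r$ reveals about $v_{j-1}$. Most new knowledge of $v_{j-1}$ must therefore appear outside that subspace.

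**Lemma 4.3.** *For $2\le j\le L$,*
$$\mathbb E\,\Phi_{2\mu}(\rho_{j-1,t})\le\sum_{r=1}^t\mathbb E\,\xi_{j,r}+2\mu\,\mathbb E\dim K_{j,t}.$$

*Proof.* Write $\rho_r=\rho_{j-1,r}$, $P_r=P_{j,r}$ and $k_r=\dim K_{j,r}$. For an SPSD matrix $X$ with eigenvalues $\lambda_i(X)$, let
$$\Psi(X):=\operatorname{tr}X-\Phi_{2\mu}(X)=\sum_i\min\{\lambda_i(X),2\mu\}.$$
Put $\psi_r:=\mathbb E\Psi(P_r\rho_rP_r)$.

By (P1) and (P2), $P_r$ and $v_{j-1}$ are conditionally independent given $\mathcal F_{r-1}$. Consequently,

$$\mathbb E\operatorname{tr}(P_r\rho_r)=\mathbb E\|P_rv_{j-1}\|^2=\mathbb E\operatorname{tr}(P_r\rho_{r-1}). \tag{4.4}$$

Since $K_{j,r-1}\subseteq K_{j,r}$, Cauchy's interlacing theorem gives

$$\Phi_{2\mu}(P_r\rho_{r-1}P_r)\le\Phi_{2\mu}(\rho_{r-1}),$$
$$\Psi(P_r\rho_{r-1}P_r)\le\Psi(P_{r-1}\rho_{r-1}P_{r-1})+2\mu(k_r-k_{r-1}).$$

The left-hand sides add up to $\operatorname{tr}(P_r\rho_{r-1})$. Taking expectations and using (4.4), we find

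$$\mathbb E\Phi_{2\mu}(P_r\rho_rP_r)+\psi_r\le\mathbb E\Phi_{2\mu}(\rho_{r-1})+\psi_{r-1}+2\mu\,\mathbb E(k_r-k_{r-1}).$$

The first term equals $\mathbb E\Phi_{2\mu}(\rho_r)-\mathbb E\xi_{j,r}$. Now sum over $r=1,\dots,t$. We have $k_0=\psi_0=0$ and $\psi_t\ge0$. Also $\rho_0=I/k$, because $j\ge2$, so $\Phi_{2\mu}(\rho_0)=0$. The claim follows. ∎

Lemma 4.2 telescopes along the chain, and Lemma 4.3 came from telescoping in time. Together they bound the quality of the guesses. Let $\gamma_{j,\ell}$ be the squared cosine of the angle between $\hat u_{j,\ell}$ and $v_{j-1,\ell}$, with $\gamma_{j,\ell}=0$ if $\hat u_{j,\ell}=0$. Let $\bar\gamma$ be its average over $2\le j\le L$ and $1\le\ell\le q$.

**Proposition 4.4.** *Every protocol with $t$ rounds and $B$ bits satisfies*
$$\mathbb E\bar\gamma\le\frac{16}k+\frac{4t}{L-1}+\frac{1200\,B}{q(L-1)k^2}.$$

*Proof.* Fix a chain. The guess $\hat u_j$ is determined by $\mathcal F_t$ and the input of player $j$. By (P2), it is conditionally independent of $v_{j-1}$, so
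$$\mathbb E_t\gamma_j\le\lambda_{\max}(\rho_{j-1,t})\le2\mu+\Phi_{2\mu}(\rho_{j-1,t}).$$
Lemma 4.2 gives $\sum_{j=2}^L\xi_{j,r}\le4$ for every $r$. By Lemma 4.3,

$$\sum_{j=2}^L\mathbb E\gamma_j\le2\mu(L-1)+4t+2\mu\sum_{j=2}^L\mathbb E\dim K_{j,t}.$$

It remains to sum over the chains, apply Lemma 4.1, and substitute $2\mu=16/k$. ∎

### 4.3. The hard linear systems

We now prove the lower bound in (1.4). It holds for every word length.

**Theorem 4.5.** *Suppose that $t,w\ge1$, $p\ge Ct$ and $M\ge n\ge Ct(m+wt)$. For every $t$-round method with word length $w$, there is an instance in $\mathcal C_M$, with $Q$ positive definite, on which*

$$f(\hat x)-f^*>\frac c{t^2}\min\Big\{1,\sqrt{\frac m{wt}}\Big\}\,\|x^*\|_S^2$$

*with probability greater than $2/3$.*

*Proof.* Let $L:=200t+1$, and let $k$ be the least multiple of $8m$ with $k\ge10^6wt$. For $C$ large enough, we have $p\ge L$ and $n\ge4Lk$. Set $q:=\lfloor n/(4Lk)\rfloor$, so that $q\ge n/(8Lk)$. Split the processors into $L$ groups of at least $\lfloor p/L\rfloor$ processors each. Every group stores at least $n/(2L)\ge2kq$ rows.

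*The instances.* Draw the matrices $W_{j,\ell}$ as in Section 4.1. Draw the vectors $v_{0,\ell}$ independently and uniformly from the unit sphere. Assign to group $j$ the unknowns $u_{j,\ell},u'_{j,\ell}\in\mathbb R^k$ for $1\le\ell\le q$, each occupying $k/m$ whole blocks. With the convention $u'_{0,\ell}:=v_{0,\ell}$, let

$$\phi_\ell:=\frac12\sum_{j=1}^L\Big(\|u_{j,\ell}-u'_{j-1,\ell}\|^2+\|u'_{j,\ell}-W_{j,\ell}u_{j,\ell}\|^2\Big).$$

Define $Q$ and $b$ by letting $f-f^*$ be $\sum_\ell\phi_\ell$ plus half the squared norm of the unused coordinates. The unique minimizer $x^*$ has $u_{j,\ell}=v_{j-1,\ell}$ and $u'_{j,\ell}=v_{j,\ell}$. Thus $Q$ is positive definite, and

$$\|x^*\|^2=2Lq,\qquad f(0)-f^*=q/2.$$

Every diagonal block of $Q$ is $I_m$ or $2I_m$. Off the diagonal, a block row contains at most one block $-I_m$ and at most $k/m$ blocks of $-W_{j,\ell}$ or $-W_{j,\ell}^T$. Hence $I\preceq J\preceq(3+k/m)I\preceq nI$. Also,
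$$\|x^*\|_S^2=\|x^*\|_J^2-\|x^*\|_Q^2\ge2Lq-q\ge1.$$
So every instance lies in $\mathcal C_M$.

*The error of the method.* The rows stored by group $j$ depend only on $W_{j,1},\dots,W_{j,q}$ and the vectors $v_{0,\ell}$. Regarding each group as one player, we obtain a protocol for the chain problem with $B=nwt\le8Lkqwt$. Its guesses $\hat u_{j,\ell}$ are the corresponding parts of $\hat x$. Apply Proposition 4.4 for each value of the seed and of the vectors $v_{0,\ell}$. This gives

$$\mathbb E\bar\gamma\le\frac{16}k+0.02+9600\,\frac L{L-1}\cdot\frac{wt}k\le0.03.$$

By Markov's inequality, $\bar\gamma<1/2$ with probability at least $0.94$.

Since the matrices are orthogonal, $\|\hat u_{j,\ell}-v_{j-1,\ell}\|$ is at most the sum of the norms of the $2L$ differences appearing in $\phi_\ell$. The Cauchy–Schwarz inequality gives

$$1-\gamma_{j,\ell}\le\|\hat u_{j,\ell}-v_{j-1,\ell}\|^2\le4L\,\phi_\ell(\hat x). \tag{4.5}$$

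Averaging over $j$ and summing over $\ell$, we obtain

$$\mathbb P\Big(f(\hat x)-f^*>\frac q{8L}\Big)\ge0.94. \tag{4.6}$$

*The size of $\|x^*\|_S$.* We claim that an $m\times m$ block of a Haar matrix of order $k$ has expected norm at most $4\sqrt{m/k}$. We use Gordon's theorem [19, Theorem 5.32]: a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ satisfies
$$\sqrt{n_1}-\sqrt{n_2}\le\mathbb E\sigma_{\min}\le\mathbb E\sigma_{\max}\le\sqrt{n_1}+\sqrt{n_2}.$$

Let $\Gamma=VR$ be the polar decomposition of a standard Gaussian $k\times m$ matrix. The factor $V$ is independent of $R$ and is distributed as $m$ columns of a Haar matrix. By invariance, $\mathbb ER=\theta I$, where $\theta\ge\sqrt k-\sqrt m\ge\sqrt k/2$. The top $m\times m$ blocks satisfy $\mathbb E[\Gamma_{\rm top}\mid V]=\theta V_{\rm top}$. Jensen's inequality gives
$$\theta\,\mathbb E\|V_{\rm top}\|\le\mathbb E\|\Gamma_{\rm top}\|\le2\sqrt m,$$
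which proves the claim.

It follows that $\mathbb E\delta_i\le1+4\sqrt{k/m}$. For a block row belonging to $u_{j,\ell}$ or $u'_{j,\ell}$, the number $\delta_i$ depends only on $W_{j,\ell}$. The vector $v_{j-1,\ell}$ is uniform and independent of $W_{j,\ell}$. By rotation invariance, so is $v_{j,\ell}$. Therefore

$$\mathbb E\|x^*\|_S^2\le\mathbb E\|x^*\|_J^2\le\big(3+4\sqrt{k/m}\big)\,2Lq\le12Lq\sqrt{k/m}.$$

Thus $\|x^*\|_S^2\le48Lq\sqrt{k/m}$ with probability at least $3/4$.

*Conclusion.* Combining this with (4.6), we see that

$$f(\hat x)-f^*>\frac1{384L^2}\sqrt{\frac mk}\;\|x^*\|_S^2$$

with probability at least $0.69$ over the instance and the seed. Some fixed instance attains this probability over the seed alone. The theorem follows because $L\le201t$ and $k\le10^6wt+8m$. ∎

The hypotheses of Theorem 4.5 imply $wt\le M$. Hence Theorems 3.3 and 4.5 together prove (1.4). In particular, for the row-sum rule with $M=n^{O(1)}$ and $w=\lceil C\log M\rceil$,

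$$\frac{c}{t^{5/2}\sqrt{\log n}}\le\mathcal E(t)\le\frac{C\sqrt{\log n}}{t^{5/2}}\qquad\text{whenever }t\ge2,\ p\ge Ct\text{ and }n\ge Ct^2\log n,$$

with constants depending on the exponent in $M=n^{O(1)}$.

## 5. Positive definite systems

If $J\preceq\kappa Q$, restarting the accelerated Jacobi-type method at suitable fixed intervals halves the error every $O(\sqrt\kappa)$ iterations. The preceding arguments identify the optimal power of $\kappa$.

**Theorem 5.1.** *Let $m=1$, $p=n$, $w=\lceil C\log M\rceil$ and $2\le\kappa\le n/w$. Let $t_\kappa$ be the least $t\ge1$ for which some $t$-round method, given $\kappa$, attains*
$$f(\hat x)-f^*\le\kappa^{-1}\big(f(0)-f^*\big)$$
*with probability at least $1/2$ on every instance in $\mathcal C_M$ with $J\preceq\kappa Q$. Then*

$$c\,\kappa^{2/5}(\log M)^{-1/5}\le t_\kappa\le C\kappa^{2/5}\log n .$$

*Proof.* For the upper bound, build $H$ as in Algorithm 1 with $d=\lceil6\kappa^{2/5}\ln(2n)\rceil$. This takes at most $3d$ rounds and gives $\frac12\kappa^{-1/5}\le\epsilon\le\kappa^{-1/5}$. With the rounding used in Theorem 3.3, (3.4) holds with probability at least $1-1/(2n)$. On this event, $G\preceq5\kappa^{4/5}Q$.

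For $T=\lceil9\kappa^{2/5}\rceil$, Lemma 3.2 then gives

$$\|x^T-x^*\|_Q\le\frac{2\beta_T}{T+1}\le\tfrac12\|x^0-x^*\|_Q+M^{O(1)}\eta .$$

Run $\lceil\log_2\kappa\rceil+1$ such cycles, starting the first at the origin and each later one at the previous output. All iterates remain bounded by $M^{O(1)}$, so clipping never occurs. Since $\|x^*\|_Q^2\ge\|x^*\|_S^2/\kappa\ge M^{-3}$, the final error in $\|\cdot\|_Q$ is at most $\|x^*\|_Q/\kappa$ when $a$ is large enough. The total number of rounds is $O(\kappa^{2/5}\log n)$.

For the lower bound, suppose that $1\le t\le c\kappa^{2/5}w^{-1/5}$ with $c$ small. As $n\ge w\kappa$, the construction of Theorem 4.5 applies. The second inequality in (4.5) holds at every point, for each of the $2L$ unknown vectors of a chain. Summing over these vectors gives $Q\succeq I/(4L^2)$. A row of an orthogonal matrix has absolute sum at most $\sqrt k$, so

$$J\preceq(3+\sqrt k)I\preceq4L^2(3+\sqrt k)\,Q\preceq\kappa Q,$$

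where the last step uses $4L^2(3+\sqrt k)=O(w^{1/2}t^{5/2})$. By (4.6), the ratio $(f(\hat x)-f^*)/(f(0)-f^*)$ exceeds $1/(4L)\ge1/\kappa$ with probability at least $0.94$. So $t$ rounds do not suffice. ∎

## 6. Conclusions

We have determined, up to one logarithmic factor, how far the guarantee of the accelerated Jacobi-type method can be improved with one broadcast word per row and iteration. The result applies to systems with polynomially bounded scaling, when $w\ge C\log n$, $p\ge Ct$ and $n\ge Ct(m+wt)$. For the row-sum rule, a sampled proximal term raises the exponent from $2$ to $5/2$, and no choice of messages or local computation raises it further. For blocks of order at least $wt$, the original rate is optimal up to a constant.

Several questions remain open. Our lower bound does not cover a fixed number of processors, or iteration counts beyond the order of $\sqrt{n/w}$. We do not know whether the logarithmic gap can be closed, or whether a deterministic method can reach the exponent $5/2$. Finally, Algorithm 1 uses global broadcasts and additional local work, and we have not tested it numerically. It is aimed at matrices with many nonzero entries per row, for which Jacobi-type methods already require such broadcasts.
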